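# Exact Minimax Estimation of High-Dimensional Vector Autoregression with Common Response and Predictor Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transition matrix of a $p$-dimensional vector autoregression has rank $r$, its column and row spaces may share $d$ directions. Wang, Zhang, Li and Tsay proposed using this overlap to gain efficiency, and bounded the error of their estimator up to an unspecified factor. The overlap removes at most half of the parameters, so such a bound cannot demonstrate the gain. This article finds the leading constant. For fixed $r$ and $1\ll p\ll T$, the minimax standardized excess forecasting error from $T$ observations is $(1+o(1))(2r-d)p/T$. It is attained by a polynomial-time block Krylov estimator that needs only an upper bound on $r$. No condition is placed on the signal strength, the condition number of the transition matrix, or the angles between its factor spaces. The innovations may be non-Gaussian with an unknown spiked covariance matrix, and the spectral radius may tend to one. The matching lower bound is local and holds with probability tending to one.

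*Keywords*: Common subspace, High-dimensional time series, Krylov subspace, Minimax constant, Reduced-rank model

## 1 Introduction

Large panels of economic and financial series are often driven by a few linear combinations of their own past values. The reduced-rank vector autoregressive (VAR) model expresses this by
$$y_t=Ay_{t-1}+\varepsilon_t,\qquad 1\le t\le T, \tag{1.1}$$
where $y_t\in\mathbb R^p$ and $A$ has a small rank $r$. The column space of $A$ carries the response factors, and its row space carries the predictor factors. Cubadda and Hecq (2022) studied the case where these spaces coincide. Wang et al. (2022) let them intersect in any dimension $d$, and replaced the parameter count $d_{\rm RR}=r(2p-r)$ by $d_{\rm CS}=d_{\rm RR}-d\{p-(d+1)/2\}$.

Their main result, Theorem 2 of that paper, says that with high probability a gradient descent estimator satisfies
$$\|\widehat A_{\rm GD}-A\|_F\le C\,\kappa\,\tau^2\,\kappa_\Sigma\,\frac{\mu_{\max}}{\mu_{\min}^{1/2}}\sqrt{\frac{d_{\rm CS}}T}. \tag{1.2}$$
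Here $\kappa=\sigma_1(A)/\sigma_r(A)$, $\tau$ is a sub-Gaussian constant, and $\kappa_\Sigma$ is the condition number of $\operatorname{var}(\varepsilon_t)$. The numbers $\mu_{\min}$ and $\mu_{\max}$ are the extreme squared singular values of $I-Az$ over $|z|=1$. The result requires an initial error at most of order $\sigma_r(A)$, and an angle bounded away from zero between the response-specific and predictor-specific spaces.

Since $d_{\rm RR}/2\le d_{\rm CS}\le d_{\rm RR}$, the constant $C$ hides the entire effect of the common factors. Indeed, Appendix B.2 of the same paper obtains (1.2), without $\kappa$, for the reduced-rank estimator that ignores them. Other guarantees for low-rank VAR models also hold only up to constants (Negahban and Wainwright, 2011; Wang and Tsay, 2023). The sharpest one known to us is due to Zheng et al. (2026). For isotropic Gaussian noise they obtain upper and lower bounds of order $rp/T$ on the squared error, and their upper bound needs no condition on $\sigma_r(A)$. For unrestricted least squares, Zhou and Tu (2026) match the central limit scale up to a constant factor. None of these results says how much an overlap is worth in high dimensions.

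The first contribution of this article is an upper bound with an explicit leading constant. With $\Sigma=\operatorname{var}(\varepsilon_t)$ and $\Gamma=\operatorname{var}(y_t)$, we construct an estimator such that
$$\|\Sigma^{-1/2}(\widehat A-A)\Gamma^{1/2}\|_F\le\{1+o_P(1)\}\sqrt{d_{\rm CS}/T} \tag{1.3}$$
when $r$ is fixed and $1\ll p\ll T$. If $\Sigma$ is a multiple of the identity, this replaces the whole prefactor in (1.2) by $1+o_P(1)$. The bound is uniform over weak, strong and mixed signals and over all angles, and the estimator does not select $r$ or $d$. The second contribution is a local lower bound showing that the constant in (1.3) cannot be reduced. Thus each common factor lowers the minimax squared error by asymptotically $p/T$.

This work is connected to matrix denoising with independent Gaussian noise. There the counterpart of the case $d=0$ is known: singular value shrinkage attains the constant $2r$ for square matrices (Gavish and Donoho, 2017), matching a lower bound of Donoho and Gavish (2014). Shared factors arise in the multiview models of Barbier and Reeves (2020). Rossetti and Reeves (2023) analyze approximate message passing (AMP) for such models, with optimal weights computed from a known prior and known coupling matrices. Yang et al. (2026) and Du et al. (2026) find spectral thresholds for related models, and Song et al. (2026) find minimax rates for a shared subspace. Our bound concerns the worst case over unknown signals, with noise generated by one dependent trajectory.

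Section 2 describes the model and the loss, Section 3 the estimator, and Section 4 the theory. Section 5 discusses limitations. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal M(B)$ for the column space of $B$. Its rank-$s$ truncated singular value decomposition is $[B]_s$. The $j$th largest singular value and eigenvalue are $\sigma_j$ and $\lambda_j$. The orthogonal projector onto $\mathcal U$ is $P_{\mathcal U}$, and $P^\perp=I-P$. The constants $C,c>0$ may change between occurrences.

## 2 VAR with Overlapping Response and Predictor Spaces

### 2.1 Model and loss

We observe $y_0,\dots,y_T$ from the stationary solution of (1.1), with $\Sigma\succ0$. The *common dimension* of $A$ is $d=\dim\{\mathcal M(A)\cap\mathcal M(A^\top)\}$. We use it only through
$$k:=\operatorname{rank}[A\ \ A^\top]=2r-d .$$
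This description does not separate common from specific factors, so it involves no angle between them. For fixed $r\geq 1$, we have $d_{\rm CS}=(1+o(1))kp$.

The loss of an estimator $\widetilde A$ is
$$\mathcal L(\widetilde A)=\|\Sigma^{-1/2}(\widetilde A-A)\Gamma^{1/2}\|_F^2 .$$
It is the excess mean squared error of the standardized one-step forecast on an independent copy of the process. Since $\Gamma=\Sigma+A\Gamma A^\top\succeq\Sigma$,
$$\|\widetilde A-A\|_F^2\le\frac{\lambda_1(\Sigma)}{\lambda_p(\Gamma)}\,\mathcal L(\widetilde A)\le\kappa_\Sigma\,\mathcal L(\widetilde A). \tag{2.1}$$

### 2.2 Effect of whitening

The least squares error becomes approximately white after multiplication by $\Sigma^{-1/2}$ on the left and a square root of $\Gamma$ on the right. These two maps act differently on the response and predictor spaces, and in general they destroy the overlap.

The structure survives in another form. If $M=(\Sigma^{1/2}\Gamma\Sigma^{1/2})^{1/2}$, then $(\Sigma^{-1/2}M)(\Sigma^{-1/2}M)^\top=\Gamma$. The whitened parameter is therefore $\Xi M$, where $\Xi=\Sigma^{-1/2}A\Sigma^{-1/2}$ still satisfies $\operatorname{rank}[\Xi\ \ \Xi^\top]=k$. The estimator below uses a sample version of $M$ to pass information between the two spaces.

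## 3 High-Dimensional Estimation Method

A short first segment of the sample supplies the whitening and a pilot estimate. The long second segment is used to build a subspace of dimension $o(p)$. A short third segment corrects the pilot inside that subspace.

**Algorithm 1.** The inputs are a rank bound $\bar r\ge r$, a fraction $\delta\in(0,1/3]$, and integers $q,L\ge0$.

1. Split $\{1,\dots,T\}$ into consecutive segments of lengths $n_1=\lfloor\delta T\rfloor$, $n_2=T-2n_1$ and $n_3=n_1$. Let $\widehat A_j$ be the unrestricted least squares estimator on segment $j$. On segment 1, let $\widehat\Gamma$ and $\widehat\Sigma$ be the average outer products of the predictors and of the residuals.
2. Put $\widehat M=(\widehat\Sigma^{1/2}\widehat\Gamma\widehat\Sigma^{1/2})^{1/2}$ and $\Phi(B)=\sqrt{n_2/p}\;\widehat\Sigma^{-1/2}B\widehat\Sigma^{-1/2}\widehat M$.
3. Put $\Theta_0=[\Phi(\widehat A_1)]_{\bar r}$, $Y=\Phi(\widehat A_2)-\Theta_0$ and $Y'=\Phi(\widehat A_3)-\Theta_0$.
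4. Let $\mathcal E$ be spanned by the top $q+\bar r$ and bottom $q$ eigenvectors of $\widehat M$. Set
$$\mathcal N=\mathcal E+\mathcal M(\Theta_0)+\mathcal M(\widehat M^{-1}\Theta_0^\top),\qquad \mathcal K_0=\mathcal N+\mathcal M([Y]_{2\bar r})+\mathcal M([Y]_{2\bar r}^\top).$$
5. For $0\le l<L$, set $\mathcal K_{l+1}=\mathcal K_l+Y\mathcal K_l+Y^\top\mathcal K_l+\widehat M\mathcal K_l$.
6. Return $\widehat A=\Phi^{-1}\big(\Theta_0+[P_{\mathcal K_L}Y'P_{\mathcal K_L}]_{2\bar r}\big)$.

If a required inverse does not exist, return zero. The algorithm uses $O(Tp^2+(L+1)p^3)$ arithmetic operations and a bounded number of spectral decompositions. One choice covered by the theory is $q=\lfloor\sqrt p\rfloor$ and $L=\lfloor(\log_4p)/4\rfloor$.

Step 5 differs from the usual block Krylov method (Musco and Musco, 2015), which alternates $Y$ and $Y^\top$, by including every product of the three matrices. Multiplication by $Y$ gives a noisy view of the response space, and multiplication by $Y^\top$ gives one of the predictor space. A common direction is thus seen twice. The Krylov space asymptotically contains the appropriately weighted average of the two views, so the weights need not be estimated.

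## 4 Statistical Convergence Analysis

### 4.1 Upper bound with an explicit constant

**Assumption 1.** The spectral radius $\varrho(A)$ is less than one.

**Assumption 2.** We have $\varepsilon_t=\Sigma^{1/2}\zeta_t$ with i.i.d. vectors $\zeta_t$. The entries of $\zeta_t$ are independent, have mean zero and variance one, and satisfy $\mathbb Ee^{z\zeta_{ti}}\le e^{\tau^2z^2/2}$ for all real $z$.

**Assumption 3.** With $q$ as in Algorithm 1, $\lambda_{q+1}(\Sigma)\le K\lambda_{p-q}(\Sigma)$.

The first two assumptions are those of Wang et al. (2022). The third holds whenever the prefactor in (1.2) is bounded. It also permits $q$ arbitrarily large and $q$ arbitrarily small eigenvalues, and hence pervasive factors in the innovations.

**Theorem 1.** *Fix $r,d,\bar r,\tau,K$ and $\delta$. Consider any sequence of models satisfying Assumptions 1–3 such that*
$$p\to\infty,\qquad T/p\to\infty,\qquad T\{1-\varrho(A)\}\to\infty .$$
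*Let $L\to\infty$ and $4^L(q+1)=o(p)$. Then, for every $\epsilon>0$,*
$$\mathbb P\left\{\mathcal L(\widehat A)\le\frac{2r-d+\epsilon}{1-2\delta}\cdot\frac pT\right\}\to1 .$$
*Without Assumption 3, the same statement holds with $2r$ in place of $2r-d$.*

The sequence of models is arbitrary, so the convergence is uniform. In particular, some singular values of $A$ may diverge while others lie at or below the noise level $\sqrt{p/T}$. In that situation neither $r$ nor $d$ can in general be selected consistently, but the gain from the common factors is still guaranteed.

### 4.2 Lower bound and exact minimax error

**Theorem 2.** *Fix $r\ge1$, $d$ and $K$, and let the innovations be Gaussian with known covariance $\Sigma$. Let $A_0$ be stable, with rank $r$, common dimension $d$ and stationary covariance $\Gamma_0$. Suppose that $p\to\infty$,*
$$\lambda_1(\Gamma_0)\le K\lambda_p(\Sigma)\qquad\text{and}\qquad\sigma_{2r-d}([A_0\ \ A_0^\top])\sqrt{T/p}\to\infty .$$
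*For every $\epsilon>0$ there is a constant $C_0$ such that*
$$\inf_{\widetilde A}\ \sup_{A}\ \mathbb P_A\left\{\mathcal L(\widetilde A)>(2r-d-\epsilon)\frac pT\right\}\to1 .$$
*The infimum is over all estimators. The supremum is over stable $A$ of rank $r$ and common dimension $d$ with $\|A-A_0\|_F\le C_0\sqrt{p/T}$.*

To combine the two theorems, let $p\to\infty$ and $T/p\to\infty$, take $q=\lfloor\sqrt p\rfloor$, and fix $\tau,K\ge1$. Choose $a_p\to\infty$ with $a_p=o(T)$. Let $\mathcal P(r,d)$ consist of the processes with rank $r$ and common dimension $d$ that satisfy Assumptions 1–3 and $T\{1-\varrho(A)\}\ge a_p$. Write $\mathsf q_\eta$ for the $\eta$-quantile.

**Corollary 1.** *For fixed $r\ge1$, $0\le d\le r$ and $\eta\in(0,1)$,*
$$\inf_{\widetilde A}\ \sup_{\mathcal P(r,d)}\ \mathsf q_\eta\{\mathcal L(\widetilde A)\}=(1+o(1))\frac{(2r-d)p}T=(1+o(1))\frac{d_{\rm CS}}T .$$
*If $\delta\to0$ slowly enough, Algorithm 1 attains this value simultaneously for all $1\le r\le\bar r$ and all $d$. On the subclass $\Sigma=I$, both statements also hold for $\|\widetilde A-A\|_F^2$.*

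The ratio of the minimax errors with and without common factors therefore tends to $1-d/(2r)$. Moreover, the degenerate parameters covered by Theorem 1 are, to first order, no harder than the well-separated ones in Theorem 2.

**Remark 1.** Least squares over the model does not attain this constant in general. Take $A=0$ with standard Gaussian innovations, and fit $\lambda uu^\top$ with $\|u\|=1$. By Lemma B.3, the loss is $\{1+o_P(1)\}(p/T)\|(N+N^\top)/2\|^2$, where $N$ is the matrix in (B.1) for the full sample. By Lemma B.4(b) with $M=I$, the $(1,1)$ entry of $\{(N+N^\top)/\sqrt2\}^{2j}$ tends to the $j$th Catalan number for every $j$. Hence the loss is at least $\{2-o_P(1)\}p/T$. Zero is a limit point of the class $r=d=1$, whose minimax constant is one.

### 4.3 A finite-sample bound for arbitrary rank

The estimator also has a guarantee outside the regime of Theorem 1. Put $x_t=\Gamma^{-1/2}y_t$, and measure serial dependence by
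$$\omega=\sup_{\|a\|=1}\ \sup_{n\ge1}\ \big\|\operatorname{var}\{(a^\top x_1,\dots,a^\top x_n)^\top\}\big\| .$$

**Theorem 3.** *There are universal constants $C,c$ such that the following holds under Assumptions 1 and 2, for all $q$ and $L$. If $\delta T\ge C\tau^4(p+r\omega)$, then*
$$\mathcal L(\widehat A)\le C\tau^2\,\frac{\bar rp}{\delta T}$$
*with probability at least $1-6e^{-p}-12\exp\{-c\delta T/(\tau^4\omega)\}$.*

Take $\bar r=r$ and $\delta=1/3$. By (2.1) and $rp\le2d_{\rm CS}$, we recover (1.2) with the prefactor $C\tau\kappa_\Sigma^{1/2}$ and with no signal or angle condition. By Lemma B.1, the sample size condition is weaker than $T\gtrsim\tau^4(\kappa_\Sigma\mu_{\max}/\mu_{\min})^2p$, which is used in Appendix B.1 of Wang et al. (2022). Theorem 3 follows from the standard truncation argument, as in Zheng et al. (2026). It is included to show that the sharp constant comes at no cost in the finite-sample rate.

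## 5 Conclusion and Discussion

Common response and predictor factors reduce the minimax error of a reduced-rank VAR from $2rp/T$ to $(2r-d)p/T$. The reduction can be obtained in polynomial time without identifying the factors.

The result has several limits. The exact constant is proved for fixed rank, one lag and $p/T\to0$, and the proof gives no rate for the $o(1)$ term. We do not know whether Assumption 3 is needed for the constant $2r-d$. Finally, the theorems concern Algorithm 1 rather than gradient descent. Its output has rank at most $3\bar r$ and is not constrained to be stable.

## Appendix A. Deterministic analysis of the Krylov subspace

Write $Z_+=Z$ and $Z_-=Z^\top$. A *word* $w$ is a finite product of the letters $Z_+,Z_-,M$, and $w(Z,M)$ is its value. Given a compactly supported probability measure $\nu$, write $\nu(f)=\int f\,d\nu$ and define polynomials $\pi_w(m)$ by
$$\pi_\emptyset=1,\qquad\pi_{Mw}=m\,\pi_w,\qquad\pi_{Z_aw}=\sum_{w=w_1Z_{-a}w_2}\nu(\pi_{w_1})\,\pi_{w_2}\quad(a=\pm). \tag{A.1}$$
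For a $p\times p$ matrix $M$, the measure used in $\pi_w(M)$ is the empirical spectral distribution of $M$.

**Proposition A.1.** *For each $p$, let $M,\Xi,Z$ be $p\times p$ matrices and let $\mathcal N$ be a subspace. Put*
$$\Delta=\Xi M,\quad Y=\Delta+Z,\quad\mathcal X=\mathcal M([\Xi\ \ \Xi^\top]),\quad\mathcal S=P_{\mathcal N}\mathcal X+P_{\mathcal N}^\perp\mathcal X .$$
*Suppose that, for fixed $c>0$, $s$ and $k$:*

1. *$cI\preceq M\preceq I$, $\|\Xi\|=O(1)$, $\operatorname{rank}\Xi\le s$ and $\dim P_{\mathcal N}^\perp\mathcal X\le k$;*
2. *$\limsup\|Z\|\le2$;*
3. *$\|P_{\mathcal S}\{w(Z,M)-\pi_w(M)\}P_{\mathcal S}\|\to0$ for every word $w$;*
4. *$\mathcal K_0\supset\mathcal N+\mathcal M([Y]_s)+\mathcal M([Y]_s^\top)$ and $\mathcal K_{l+1}\supset\mathcal K_l+Y\mathcal K_l+Y^\top\mathcal K_l+M\mathcal K_l$.*

*If $L\to\infty$, then $\limsup\|\Delta-P_{\mathcal K_L}\Delta P_{\mathcal K_L}\|_F^2\le k$.*

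*Proof.* There are seven steps. The first two construct a limiting model, the next two locate vectors in the limiting Krylov space, and the last three bound the error.

*Step 1 (Passage to the limit).* Take a subsequence along which the error tends to its upper limit, and take all limits along a free ultrafilter on this subsequence. Bounded sequences of vectors $h_p\in\mathbb R^p$, modulo those with $\lim\|h_p\|=0$, form a Hilbert space $\mathbb H$ with inner product $\lim h_p^\top h_p'$.

Bounded sequences of matrices define operators on $\mathbb H$. Sequences of subspaces define closed subspaces through their projectors. We keep the same symbols for these limits. Algebraic identities, norm bounds and rank bounds are preserved. For bounded rank, the Frobenius norm converges to the Hilbert–Schmidt norm, again written $\|\cdot\|_F$. From now on, $\nu$ is the limiting spectral distribution of $M$, supported on $[c,1]$.

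Let $\mathcal K$ be the closure of the union of the limits $\mathcal K_l$ over fixed $l$. It is invariant under $Y,Y^*,M$, and is contained in the limit of $\mathcal K_L$. Enlarging a subspace can only decrease the error. It therefore suffices to find a closed subspace of $\mathcal K$ whose projector $P$ satisfies $\|\Delta-P\Delta P\|_F^2\le k$.

*Step 2 (Representation of the noise).* We use the Fock space representation from free probability (Voiculescu, 1991). Let $\mathcal H_0\subset\mathbb H$ be the closed span of $M^j\mathcal S$, $j\ge0$. Define
$$\mathcal H_{j+1}=L^2(\nu;\mathcal H_j\oplus\mathcal H_j),\qquad\mathcal H=\bigoplus_{j\ge0}\mathcal H_j .$$
Let $M$ act on $\mathcal H_{j+1}$ by multiplication by the variable $m$. For $h\in\mathcal H_j$, let $\ell_+h$ and $\ell_-h$ be the constant functions $(h,0)$ and $(0,h)$. For continuous $f$ and $a,b\in\{+,-\}$,
$$\ell_a^*f(M)\ell_b=\mathbf 1_{\{a=b\}}\nu(f)I,\qquad\ell_a^*\mathcal H_0=\{0\}. \tag{A.2}$$

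On $\mathcal H$, put $Z_a=\ell_a+\ell_{-a}^*$, and expand a word $w$ accordingly. By (A.2), a product contributes to $\langle h,wh'\rangle$, for $h,h'\in\mathcal S$, only if its factors $\ell^*_a$ and $\ell_a$ pair off as opening and closing brackets. Each such product is a polynomial in $M$. Sorting by the partner of the leftmost $\ell^*$ shows that their sum obeys (A.1). Hence $\langle h,wh'\rangle=\langle h,\pi_w(M)h'\rangle$.

By condition 3, the vectors $wh$, $h\in\mathcal S$, thus have the same inner products in $\mathcal H$ and in $\mathbb H$. They span a dense subspace of $\mathcal H$, by induction on $j$ and the identity $\ell_a=Z_a-\ell_{-a}^*$. We may therefore identify $\mathcal H$ with a subspace of $\mathbb H$, compatibly with $Z_\pm$ and $M$.

The operators $\Delta_+=\Delta$ and $\Delta_-=\Delta^*$ have ranges in $\mathcal H_0$ and vanish on $\mathcal H_0^\perp$. With $Y_+=Y$ and $Y_-=Y^*$, define on $\mathcal H$
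$$\Lambda_a=\Delta_a+\ell_a=Y_a-\ell_{-a}^* .$$
This is the counterpart of an Onsager-corrected AMP step. From (A.2),
$$\ell_b^*M^j\Lambda_a=\mathbf 1_{\{a=b\}}\nu(m^j)I. \tag{A.3}$$

*Step 3 (Outlying singular vectors).* We next derive the form needed here of the spectral transition of Baik et al. (2005) and Benaych-Georges and Nadakuditi (2012). Let $\Delta v=\theta u$ and $\Delta^*u=\theta v$, with unit vectors $u,v$ and $\theta>1$. Since $\ell_\pm$ are isometries, the equations
$$\hat u=u+\theta^{-1}\ell_+\hat v,\qquad\hat v=v+\theta^{-1}\ell_-\hat u$$
have a unique solution. It satisfies
$$\langle\hat u,u\rangle=1,\qquad\Lambda_+\hat v=\theta\hat u,\qquad\Lambda_-\hat u=\theta\hat v. \tag{A.4}$$
Also $\ell_-^*\hat v=\hat u/\theta$ and $\ell_+^*\hat u=\hat v/\theta$. Thus $Y\hat v=\sigma\hat u$ and $Y^*\hat u=\sigma\hat v$, where $\sigma=\theta+1/\theta>2$.

Let $P_1,P_2$ project onto the orthogonal complements of the column and row spaces of $[Y]_s$, and put $Y_0=Y-[Y]_s$. Then $P_1Y=Y_0P_2$ and $P_2Y^*=Y_0^*P_1$. Weyl's inequality and conditions 1 and 2 give $\|Y_0\|\le2$. Hence
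$$\sigma\|P_1\hat u\|\le2\|P_2\hat v\|,\qquad\sigma\|P_2\hat v\|\le2\|P_1\hat u\| .$$
Both norms vanish, so $\hat u,\hat v\in\mathcal K$.

*Step 4 (An invariant subspace).* Let $\mathcal V_0$ be spanned by the vectors $M^jh$, where $j\ge0$ and $h$ either belongs to $P_{\mathcal N}\mathcal X$ or is one of the vectors $\hat u,\hat v$ from Step 3. Put
$$\mathcal V_{i+1}=\mathcal V_i+\operatorname{span}\{M^j\Lambda_ah:\ h\in\mathcal V_i,\ j\ge0,\ a=\pm\}.$$
We claim that $\mathcal V_i\subset\mathcal K$ and $\ell_\pm^*\mathcal V_i\subset\mathcal V_i$. For $i=0$, this follows from Step 3 and (A.2)–(A.4). If it holds for $i$, then $\Lambda_ah=Y_ah-\ell_{-a}^*h\in\mathcal K$ for $h\in\mathcal V_i$. This gives the first inclusion for $i+1$, and (A.3) gives the second.

The closure $\mathcal V$ of $\bigcup_i\mathcal V_i$ is therefore a subspace of $\mathcal K$ invariant under $M$ and $\Lambda_\pm$. Let $P$ and $P_0$ project onto $\mathcal V$ and $\mathcal V\cap\mathcal H_0$. Both commute with $M$.

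*Step 5 (Combining the two views).* Let $W$ be an isometry from $\mathbb R^{k'}$ onto $P_0^\perp\mathcal X$. We have $k'\le k$, because $P_{\mathcal N}\mathcal X\subset\mathcal V\cap\mathcal H_0$. The projector $P_0+WW^*$ fixes $\mathcal X$. Put $D=W^*\Xi W$ and
$$\begin{aligned}B_+&=PM\Xi^*W=MP_0\Xi^*W+PMWD^\top,\\ B_-&=P\Xi W=P_0\Xi W+PWD.\end{aligned} \tag{A.5}$$
In each line the two summands have orthogonal ranges, since $P_0W=0$. The three blocks of the error $\Delta-P\Delta P$ are
$$P^\perp\Delta P=P^\perp WB_+^*,\qquad P\Delta P^\perp=B_-W^*MP^\perp,\qquad P^\perp\Delta P^\perp=P^\perp WDW^*MP^\perp. \tag{A.6}$$

Let $J_\pm=B_\pm^*B_\pm$ and $J(m)=J_++m^2J_-$. For $m\in[c,1]$, the matrices $J(m)$ have a common range $\mathcal R\subset\mathbb R^{k'}$. The pseudoinverse $J(m)^\dagger$ is therefore continuous. Let $\Pi$ project onto $\mathcal R$, and set $W_+=W\Pi$ and $W_-=MW\Pi$.

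For continuous $\phi:[c,1]\to\mathbb R^{k'}$, Step 4 shows that
$$\sum_i\phi_i(M)(\Lambda_+B_++M\Lambda_-B_-)e_i\in\mathcal V .$$
This weighting parallels the optimal AMP reweighting of Rossetti and Reeves (2023). Modulo $\mathcal V\cap\mathcal H_0$, we have $\Delta B_+\equiv WJ_+$ and $\Delta^*B_-\equiv MWJ_-$. Consequently
$$\sum_j(J\phi)_j(M)\,We_j+n_\phi\in\mathcal V,\qquad n_\phi=\sum_i\phi_i(M)(\ell_+B_++M\ell_-B_-)e_i .$$
By (A.2), $n_\phi\perp\mathcal H_0$ and $\langle n_\phi,n_\psi\rangle=\nu(\phi^\top J\psi)$.

For $b\in\mathbb R^{k'}$, define $Q_+b$ and $Q_-b$ as $n_\phi$ with $\phi(m)=J(m)^\dagger b$ and $\phi(m)=mJ(m)^\dagger b$, respectively. Then
$$\operatorname{ran}(W_\pm+Q_\pm)\subset\mathcal V,\qquad\operatorname{ran}Q_\pm\perp\mathcal H_0. \tag{A.7}$$
Moreover $Q_+^*Q_+=\nu(J^\dagger)$ and $Q_-^*Q_-=\nu(m^2J^\dagger)$, so
$$\operatorname{tr}(J_+Q_+^*Q_+)+\operatorname{tr}(J_-Q_-^*Q_-)=\nu\{\operatorname{tr}(JJ^\dagger)\}=\dim\mathcal R. \tag{A.8}$$

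*Step 6 (Undetected directions).* Let $\mathcal G=\mathcal H_0\cap\mathcal V^\perp$. It is invariant under $M$. By (A.7), it is orthogonal to the ranges of $W_\pm$.

If $b\perp\mathcal R$, then $B_\pm b=0$, so all four summands in (A.5) annihilate $b$. As $M$ is invertible and commutes with $P$,
$$\Xi Wb=WDb\in\mathcal G,\qquad\Xi^*Wb=WD^\top b\in\mathcal G .$$
Hence $Db$ and $D^\top b$ are orthogonal to $\mathcal R$, so $D$ commutes with $\Pi$.

Put $\Xi_2=WD\Pi^\perp W^*$. Both $\Xi_2$ and $\Xi_2^*$ have ranges in $\mathcal G$. Both $\Xi-\Xi_2$ and its adjoint annihilate $W\mathcal R^\perp$. Their ranges thus lie in $\operatorname{ran}P_0+W\mathcal R$, which is orthogonal to $\mathcal G$. It follows that $\mathcal G$ reduces $\Delta$, and the part of $\Delta$ on $\mathcal G$ is $\Delta_2=\Xi_2M$.

If $\|\Delta_2\|>1$, then $\Delta$ has a left singular vector $u\in\mathcal G$ with singular value above one. This contradicts $\hat u\in\mathcal V$ and $\langle\hat u,u\rangle=1$. Therefore
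$$\|\Delta_2\|_F^2\le\operatorname{rank}\Delta_2\le k'-\dim\mathcal R. \tag{A.9}$$

*Step 7 (The error bound).* Put $E_\pm=W_\pm^*P^\perp W_\pm$ and $e=\operatorname{tr}(D^\top E_+DE_-)\ge0$. The last block in (A.6) is the sum of $P^\perp W_+DW_-^*P^\perp$ and $\Delta_2$, whose ranges are orthogonal. Since $J_\pm=\Pi J_\pm\Pi$,
$$\|\Delta-P\Delta P\|_F^2=\operatorname{tr}(J_+E_+)+\operatorname{tr}(J_-E_-)+e+\|\Delta_2\|_F^2. \tag{A.10}$$
By (A.7), $P^\perp Q_\pm=-P^\perp W_\pm$ and $Q_\pm^*W_\pm=0$. Thus
$$Q_\pm^*Q_\pm=E_\pm+Q_\pm^*PQ_\pm,\qquad Q_\pm^*PW_\pm=E_\pm .$$
From (A.5) and $D\Pi=\Pi D$, we get $J_+\succeq DW_-^*PW_-D^\top$ and $J_-\succeq D^\top W_+^*PW_+D$. Substitution in (A.8) gives
$$\dim\mathcal R\ge\operatorname{tr}(J_+E_+)+\operatorname{tr}(J_-E_-)+\|PQ_+DW_-^*P\|_F^2+\|PW_+DQ_-^*P\|_F^2 .$$
The last two operators have Hilbert–Schmidt inner product
$$\operatorname{tr}(D^\top Q_+^*PW_+\,D\,Q_-^*PW_-)=e,$$
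so their squared norms sum to at least $2e$. With (A.9) and (A.10), this yields $\|\Delta-P\Delta P\|_F^2\le k'-e\le k$. ∎

## Appendix B. Statistical convergence analysis

For a segment $\mathcal I$ of $n$ consecutive times, define
$$H=\frac1n\sum_{t\in\mathcal I}x_{t-1}x_{t-1}^\top,\qquad N=\frac1{\sqrt{np}}\sum_{t\in\mathcal I}\zeta_tx_{t-1}^\top,\qquad S=\frac1n\sum_{t\in\mathcal I}\zeta_t\zeta_t^\top-\frac pnNH^{-1}N^\top. \tag{B.1}$$
A subscript $j$ refers to segment $j$ of Algorithm 1. The *past* of a segment is the $\sigma$-field generated by all earlier innovations.

### B.1 Proofs of Theorems 3 and 1

Put $\Theta=\Phi(A)$, $\Delta=\Theta-\Theta_0$ and $P=P_{\mathcal K_L}$. The least squares formulas give
$$\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}=H_1,\qquad\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}=S_1,\qquad\Sigma^{-1/2}(\widehat A_j-A)\Gamma^{1/2}=\sqrt{p/n_j}\,N_jH_j^{-1}.$$
By polar decomposition, $\widehat\Sigma^{-1/2}\Sigma^{1/2}=O_1S_1^{-1/2}$ and $\Gamma^{-1/2}\widehat\Sigma^{-1/2}\widehat M=H_1^{1/2}O_2$. The orthogonal matrices $O_1,O_2$ are determined by the past of segment 2. Therefore
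$$\Phi(\widehat A_j)-\Theta=\sqrt{n_2/n_j}\;O_1S_1^{-1/2}N_jH_j^{-1}H_1^{1/2}O_2, \tag{B.2}$$
$$\mathcal L(\widehat A)\le\|S_1\|\,\|H_1^{-1}\|\,\frac p{n_2}\,\|\Phi(\widehat A)-\Theta\|_F^2. \tag{B.3}$$

If $\operatorname{rank}B\le s$, then $[B+E]_s-B$ has rank at most $2s$ and operator norm at most $2\|E\|$. Applying this to $\Theta$ and to $P\Delta P$ gives
$$\|\Delta\|_F\le2\sqrt{2\bar r}\,\|\Phi(\widehat A_1)-\Theta\|, \tag{B.4}$$
$$\|\Phi(\widehat A)-\Theta\|_F\le\|\Delta-P\Delta P\|_F+4\sqrt{\bar r}\,\|P\{\Phi(\widehat A_3)-\Theta\}P\|. \tag{B.5}$$

*Proof of Theorem 3.* Apply Lemma B.3 with $\epsilon=1/2$ to the three segments. On the resulting event, the norm of (B.2) is at most $C\tau\sqrt{n_2/n_j}$. Now use (B.3)–(B.5) and $\|\Delta-P\Delta P\|_F\le\|\Delta\|_F$. ∎

*Proof of Theorem 1.* By Lemma B.1, $T/(p+\omega)\to\infty$. Lemma B.3 then gives $H_j=I+o_P(1)$ and $S_1=I+o_P(1)$ in operator norm. It also gives $\|N_j\|\le10\tau$ with probability tending to one. By (B.4), $\|\Delta\|_F$ is bounded by a constant with probability tending to one.

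*Step 1 (Structure of the pilot error).* Work on the event where $\widehat\Sigma$ and $\widehat\Gamma$ are within a factor two of $\Sigma$ and $\Gamma$ in the semidefinite order. Since $\Gamma=\Sigma+A\Gamma A^\top$,
$$\tfrac14\widehat\Sigma^2\preceq\widehat M^2\preceq4\widehat\Sigma^2+2\widehat\Sigma^{1/2}A\Gamma A^\top\widehat\Sigma^{1/2}.$$
The last term has rank $r$. Weyl's inequalities and Assumption 3 imply
$$\lambda_{q+\bar r+1}(\widehat M)\le4\lambda_{q+1}(\Sigma)\le4K\lambda_{p-q}(\Sigma)\le16K\lambda_{p-q}(\widehat M).$$
Let $M$ equal $\widehat M/\lambda_{q+\bar r+1}(\widehat M)$ on $\mathcal E^\perp$ and the identity on $\mathcal E$. Then $(16K)^{-1}I\preceq M\preceq I$, and $M\mathcal U=\widehat M\mathcal U$ for every subspace $\mathcal U\supset\mathcal E$. In particular, step 5 of the algorithm is unchanged if $M$ replaces $\widehat M$.

The space $\mathcal W=\widehat\Sigma^{-1/2}\mathcal M([A\ \ A^\top])$ has dimension $k$, and
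$$\mathcal M(\Delta)\subset\mathcal N+\mathcal W,\qquad\mathcal M(\Delta^\top)\subset\widehat M(\mathcal N+\mathcal W)=M(\mathcal N+\mathcal W).$$
Hence $\Xi=\Delta M^{-1}$ has both its column and row spaces in $\mathcal N+\mathcal W$. Conditions 1 and 4 of Proposition A.1 follow, with $s=2\bar r$.

*Step 2 (Approximation error).* By (B.2), $Z=Y-\Delta$ satisfies $\|Z-O_1N_2O_2\|=o_P(1)$. The objects $M,O_1,O_2,\mathcal S$ are determined by the past of segment 2, and $\dim\mathcal S\le8\bar r$. Lemma B.4, applied to a basis of $\mathcal S$, gives conditions 2 and 3 in probability.

There are countably many words. Every subsequence thus has a further subsequence along which all four conditions hold almost surely. Proposition A.1 gives $\|\Delta-P\Delta P\|_F^2\le k+o_P(1)$.

*Step 3 (Refitting error).* The space $\mathcal K_L$ is determined by the past of segment 3. Its dimension is at most $s_p=4^L(2q+7\bar r)$, where $s_p\to\infty$ and $s_p=o(p)$. By Lemma B.2, with probability tending to one,
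$$\|PO_1N_3O_2P\|\le10\tau\sqrt{s_p/p}\to0 .$$
By (B.2), the last term of (B.5) is $o_P(1)$. The first assertion follows from (B.3) and $n_2\ge(1-2\delta)T$.

For the second assertion, apply Proposition A.1 with $M=I$, with $\mathcal M([\Theta_0\ \ \Theta_0^\top])\subset\mathcal K_1$ in place of $\mathcal N$, and with the spaces $\mathcal K_{l+1}$. Condition 1 then holds with $2r$ in place of $k$, because $\operatorname{rank}\Theta=r$. Assumption 3 is not used. ∎

### B.2 Auxiliary lemmas

Put $B=\Gamma^{-1/2}A\Gamma^{1/2}$ and $F=\Gamma^{-1/2}\Sigma^{1/2}$. Then $x_t=Bx_{t-1}+F\zeta_t$ and $BB^\top+FF^\top=I$. For a unit vector $a$, the variable $a^\top x_t$ is a unit-norm linear combination of the entries of the $\zeta_s$, so it is $\tau^2$-sub-Gaussian.

**Lemma B.1.** *We have $1\le\omega\le\kappa_\Sigma\mu_{\max}/\mu_{\min}$ and $\omega\le C_r/\{1-\varrho(A)\}$, where $C_r$ depends only on $r$.*

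*Proof.* Taking $n=1$ gives $\omega\ge1$. The spectral density of $y_t$, multiplied by $2\pi$, has eigenvalues between $\lambda_p(\Sigma)/\mu_{\max}$ and $\lambda_1(\Sigma)/\mu_{\min}$. The same is therefore true of $\Gamma$ and of the covariance matrix of any finite stretch of the process (Basu and Michailidis, 2015). This proves the first upper bound.

For the second, we may assume $r\ge1$. Bounding row sums gives $\omega\le2\sum_{i\ge0}\|B^i\|$. Let $j=\lceil\log(4r)/\{1-\varrho(A)\}\rceil$. The eigenvalues $z_1,\dots,z_r$ of $B^j$ on $\mathcal M(B)$ have modulus at most $1/(4r)$. By the Cayley–Hamilton theorem, $\prod_i(B^j-z_iI)\,B^j=0$. Expanding and using $\|B\|\le1$ yields
$$\|B^{j(r+1)}\|\le\{1+1/(4r)\}^r-1<1/2 .$$
Hence $\sum_i\|B^i\|\le2j(r+1)$. ∎

**Lemma B.2.** *Let $v_t$, $t\in\mathcal I$, be predictable vectors. Let $\mathcal U,\mathcal U'$ be subspaces of dimension at most $s$, determined by the past of $\mathcal I$. For $z\ge1$,*
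$$\mathbb P\Big\{\Big\|P_{\mathcal U}\sum_t\zeta_tv_t^\top P_{\mathcal U'}\Big\|>10\tau z\sqrt s,\ \ \sum_tv_tv_t^\top\preceq2I\Big\}\le e^{-z^2s}.$$

*Proof.* Condition on the past. For unit vectors $a,b$ and real $\lambda$, the partial products of
$$\exp\{\lambda(a^\top\zeta_t)(b^\top v_t)-\lambda^2\tau^2(b^\top v_t)^2/2\}$$
form a supermartingale. Thus the probability that $\sum_t(a^\top\zeta_t)(b^\top v_t)>5\tau z\sqrt s$ and $\sum_t(b^\top v_t)^2\le2$ is at most $e^{-25z^2s/4}$. Take a union bound over $1/4$-nets of the two unit spheres, which contain at most $9^{2s}$ pairs. ∎

**Lemma B.3.** *Let $0<\epsilon\le1/2$ and $n\ge C\tau^4\epsilon^{-2}(p+r\omega)$. With probability at least $1-2e^{-p}-4\exp\{-c\epsilon^2n/(\tau^4\omega)\}$,*
$$\|H-I\|\le\epsilon,\qquad\|S-I\|\le\epsilon,\qquad\|N\|\le10\tau .$$

*Proof.* For a vector $\zeta$ with independent entries as in Assumption 2, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
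$$\mathbb P(|\zeta^\top Q\zeta-\operatorname{tr}Q|>z)\le2\exp\Big\{-c\min\Big(\frac{z^2}{\tau^4\|Q\|_F^2},\frac z{\tau^2\|Q\|}\Big)\Big\}.$$
It extends to infinite moving averages by truncation. For unit $a$, the sum $\sum_t(a^\top x_{t-2})^2$ is such a form, with $\operatorname{tr}Q=n$, $\|Q\|\le\omega$ and $\|Q\|_F^2\le n\omega$.

Use a $1/4$-net of the unit sphere in the $r$-dimensional row space of $B$. For the innovations, use a net of the unit sphere in $\mathbb R^p$ and apply the same inequality with $\|Q\|\le 1$. After adjusting $C$ and $c$, outside an event of probability $4\exp\{-c\epsilon^2n/(\tau^4\omega)\}$, each of
$$B\Big(\frac1n\sum_tx_{t-2}x_{t-2}^\top-I\Big)B^\top,\qquad\frac1n\sum_t\zeta_{t-1}\zeta_{t-1}^\top-I,\qquad\frac1n\sum_t\zeta_t\zeta_t^\top-I$$
has norm at most $\epsilon/4$.

Expand $H$ using $x_{t-1}=Bx_{t-2}+F\zeta_{t-1}$. By Lemma B.2 with the vectors $Bx_{t-2}/\sqrt n$, the two cross terms have norm at most $10\tau\sqrt{p/n}\le\epsilon/4$, except with probability $e^{-p}$. Thus $\|H-I\|\le\epsilon$. A second application, with $x_{t-1}/\sqrt n$, bounds $N$. The bound for $S$ follows from (B.1). ∎

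The last lemma compares $N$ with a Gaussian matrix. For white noise with identically distributed entries, the limit in part (a) is due to Wang and Yao (2015). Our proof combines martingale replacement (Bolthausen, 1982) with an interpolation used by Knowles and Yin (2017).

**Lemma B.4.** *Let $r,\tau$ be fixed, $p\to\infty$ and $n/(p+\omega)\to\infty$.*

*(a) We have $\|N\|\le2+o_P(1)$.*

*(b) Let $O_1,O_2$ be orthogonal, let $M$ be symmetric with $\|M\|\le1$, and let $\|u\|,\|v\|\le1$. If these are determined by the past of $\mathcal I$, then for every word $w$,*
$$u^\top\{w(O_1NO_2,M)-\pi_w(M)\}v=o_P(1).$$

*Proof.* Label the times in $\mathcal I$ by $1,\dots,n$.

*Step 1 (Gaussian completion).* By Lemma B.3, there is a sequence $\epsilon_p\to0$ such that $\|H-I\|\le\epsilon_p$ with probability tending to one. Define the predictable vectors
$$v_t=\frac{x_{t-1}}{\sqrt{(1+\epsilon_p)n}}\ \mathbf 1\Big\{\sum_{s\le t}x_{s-1}x_{s-1}^\top\preceq(1+\epsilon_p)nI\Big\}.$$
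Then $V_t=\sum_{s\le t}v_sv_s^\top\preceq I$ and $\mathbb E\|v_t\|^8\le C(p/n)^4$. With an independent standard Gaussian matrix $G$, put
$$Z^{(t)}=p^{-1/2}\Big\{\sum_{s\le t}\zeta_sv_s^\top+G(I-V_t)^{1/2}\Big\}.$$
Thus $Z^{(0)}=G/\sqrt p$. When $\|H-I\|\le\epsilon_p$, all the indicators equal one and $\|I-V_n\|\le2\epsilon_p$. Hence $\|Z^{(n)}-N\|=o_P(1)$.

*Step 2 (Replacement).* Let $\partial_{i,x}$ denote differentiation in the direction $e_ix^\top$. Suppose that a smooth function $f$, possibly depending on the past, satisfies
$$\sum_{i=1}^p|\partial_{i,x}^3f(Z)|\le C\sqrt p\,\|x\|^3(1+\|Z\|)^b,\qquad\max_i|\partial_{i,x}^4f(Z)|\le C\|x\|^4(1+\|Z\|)^b \tag{B.6}$$
for all $Z,x$ and fixed $C,b$. We show that
$$|\mathbb Ef(Z^{(n)})-\mathbb Ef(Z^{(0)})|\le C\sqrt{p/n}. \tag{B.7}$$

Fix $t$. Put $Z'=Z^{(t)}-\zeta_tv_t^\top/\sqrt p$ and $\varphi(z)=f(Z'+zv_t^\top/\sqrt p)$, and let $g$ be an independent standard Gaussian vector. Given the innovations before time $t$, the matrix $G(I-V_{t-1})^{1/2}$ has the law of $G(I-V_t)^{1/2}+gv_t^\top$. Therefore
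$$\mathbb Ef(Z^{(t)})-\mathbb Ef(Z^{(t-1)})=\mathbb E\varphi(\zeta_t)-\mathbb E\varphi(g),$$
and $\varphi$ is independent of $(\zeta_t,g)$.

Let $z$ have $i$th entry $\zeta_{ti}$ with probability $\vartheta$ and $g_i$ otherwise, independently over $i$. Let $z^i$ be $z$ with its $i$th entry set to zero. Then
$$\frac d{d\vartheta}\mathbb E\varphi(z)=\sum_i\mathbb E\{\varphi(z^i+\zeta_{ti}e_i)-\varphi(z^i+g_ie_i)\}.$$
Expand around $z^i$. The terms of order at most two cancel, and the third-order term is $\mathbb E\zeta_{ti}^3\,\mathbb E\partial_i^3\varphi(z^i)/6$. Replace $z^i$ by $z$ in this term, at the cost of one more fourth-order remainder. The third derivatives are now evaluated at a common point, so the first bound in (B.6) applies to their sum.

Every matrix $Z$ occurring in these expansions satisfies
$$1+\|Z\|\le U_t:=1+\|Z'\|+(\|\zeta_t\|+\|g\|)/\sqrt p .$$
By Lemma B.2, each moment of $U_t$ is bounded uniformly in $t$ and $p$. The absolute value of the derivative in $\vartheta$ is thus at most
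$$C\,\mathbb E\Big[U_t^b\Big\{\frac{\|v_t\|^3}p+\frac{\|v_t\|^4}{p^2}\sum_i(1+|\zeta_{ti}|+|g_i|)^4\Big\}\Big]\le\frac Cp\Big(\frac pn\Big)^{3/2},$$
by the Cauchy–Schwarz inequality. Integrating over $\vartheta$ and summing over $t$ proves (B.7).

*Step 3 (Test functions).* Fix $\epsilon>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-2-\epsilon,2+\epsilon]$, and zero outside $[-2-2\epsilon,2+2\epsilon]$. With $\mathcal D(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, define
$$f_1(Z)=\operatorname{tr}\{I-\chi(\mathcal D(Z))\},\qquad f_2(Z)=\big[u^\top\{w(O_1ZO_2,M)-\pi_w(M)\}v\big]^2 .$$

The derivative $\partial_{i,x}^jf_2$ is a sum of boundedly many products of scalars $h^\top Xh'$. Here $h,h'\in\{u,v,x,e_i\}$, and $X$ does not depend on $i$ and has norm polynomially bounded in $\|Z\|$. Each of $e_i$ and $x$ occurs $j$ times in each product. This gives the fourth-order bound in (B.6). When $j=3$, some scalar contains $e_i$ exactly once. Applying $\sum_i|e_i^\top y|\le\sqrt p\,\|y\|$ to that scalar gives the third-order bound.

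For $f_1$, write $\chi(\mathcal D)=\int\widehat\chi(\xi)e^{\mathrm i\xi\mathcal D}d\xi$ and differentiate by Duhamel's formula. This gives integrals of products of the same kind, with unitary $X$ and total weight at most $C\int|\xi|^j|\widehat\chi(\xi)|d\xi$. So $f_1$ also satisfies (B.6).

Both functions are nonnegative, and $f_1(Z)\ge1$ when $\|Z\|>2+2\epsilon$. By Step 1, (B.7) and Markov's inequality, it remains to show that $\mathbb Ef_j(Z^{(0)})\to0$ for $j=1,2$.

*Step 4 (The Gaussian case).* The standard Gaussian bound $\mathbb P(\|Z^{(0)}\|>2+\epsilon)\le e^{-p\epsilon^2/2}$ gives $\mathbb Ef_1(Z^{(0)})\le2pe^{-p\epsilon^2/2}\to0$.

For $f_2$, condition on the past and remove $O_1,O_2$ by orthogonal invariance. We prove, by induction on the length of $w$, that $u^\top\{w-\pi_w(M)\}v$ has $L^2$ norm $O(p^{-1/2})$, uniformly in $u,v,M$. The Gaussian Poincaré inequality bounds its variance by $C/p$, so only the mean needs attention. A leading letter $M$ can be absorbed in $u$. For a leading letter $Z_a$, Gaussian integration by parts gives
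$$\mathbb E\,u^\top Z_awv=\sum_{w=w_1Z_{-a}w_2}\mathbb E\Big\{\frac{\operatorname{tr}w_1}p\,u^\top w_2v\Big\}+\frac1p\sum_{w=w_1Z_aw_2}\mathbb E\,u^\top w_1^\top w_2v .$$
The last term is $O(1/p)$. Averaging the induction hypothesis over $u=v=e_i$ shows that $p^{-1}\operatorname{tr}w_1=\nu(\pi_{w_1})+O(p^{-1/2})$ in $L^2$. By (A.1), the first sum is therefore $u^\top\pi_{Z_aw}(M)v+O(p^{-1/2})$. ∎

## Appendix C. Lower bound and minimax error

*Proof of Theorem 2.* We may assume that $\epsilon<k$ and, after rescaling the data, that $I\preceq\Sigma\preceq\Gamma_0\preceq KI$. Put $\gamma=\sigma_k([A_0\ \ A_0^\top])$. Since $\|A_0\|\le\sqrt K$, the hypothesis on $\gamma$ implies $p/T\to0$. We construct a local prior whose posterior is within a factor $e^{o(p)}$ of a Gaussian distribution.

*Step 1 (A local family).* Write $A_0=WDW^\top$, where $W\in\mathbb R^{p\times k}$ has orthonormal columns. Put $\Psi(X)=\sqrt T\,\Sigma^{-1/2}X\Gamma_0^{1/2}$. For $U\in\mathbb R^{p\times k}$ with $W^\top U=0$, define
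$$\theta=\Psi(UDW^\top+WDU^\top),\qquad A_\theta=(W+U)D(W+U)^\top .$$
We have
$$\frac KT\|\theta\|_F^2\ge\|UD\|_F^2+\|UD^\top\|_F^2\ge\gamma^2\|U\|_F^2. \tag{C.1}$$
Thus $\theta$ determines $U$, and ranges over a linear space $\mathcal T$ of dimension $n_0=k(p-k)$. Since $W+U$ has full column rank, $A_\theta$ has rank $r$ and common dimension $d$.

Fix $R\ge19$ such that $v=R^2/(1+R^2)>1-\epsilon/(2k)$. Let $\mathcal B$ be the ball of radius $2R\sqrt{n_0}$ about zero in $\mathcal T$. All estimates below are uniform over $\mathcal B$. We have $\Psi(A_\theta-A_0)=\theta+e_\theta$, where $e_\theta=\Psi(UDU^\top)$ has rank at most $k$. By (C.1),
$$\|e_\theta\|_F\le\sqrt{KT}\,\|UD\|_F\|U\|_F\le\frac{K^{3/2}\|\theta\|_F^2}{\gamma\sqrt T}=o(\sqrt p).$$
In particular, $\|A_\theta-A_0\|_F\le C_0\sqrt{p/T}$.

The matrix $B_\theta=\Gamma_0^{-1/2}A_\theta\Gamma_0^{1/2}$ satisfies $\|B_0\|^2\le1-1/K$ and $\|B_\theta-B_0\|\to0$. Hence the spectral radius of $A_\theta$ stays bounded away from one. Its stationary covariance $\Gamma_\theta$ satisfies
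$$\Gamma_0^{-1/2}\Gamma_\theta\Gamma_0^{-1/2}=\sum_{j\ge0}B_\theta^j\,\Gamma_0^{-1/2}\Sigma\Gamma_0^{-1/2}\,(B_\theta^j)^\top=I+o(1) \tag{C.2}$$
in operator norm. Give $\theta$ the centered Gaussian distribution on $\mathcal T$ with covariance $R^2I$, conditioned on $\mathcal B$.

*Step 2 (The likelihood).* Define the statistics
$$\widetilde H=\frac1T\sum_t\Gamma_0^{-1/2}y_{t-1}y_{t-1}^\top\Gamma_0^{-1/2},\qquad\widetilde N=\frac1{\sqrt T}\sum_t\Sigma^{-1/2}(y_t-A_0y_{t-1})y_{t-1}^\top\Gamma_0^{-1/2}.$$
Let $\xi$ be the Frobenius projection of $\widetilde N$ onto $\mathcal T$. Under $A_\theta$,
$$\widetilde N=(\theta+e_\theta)\widetilde H+\sqrt p\,N\Gamma_\theta^{1/2}\Gamma_0^{-1/2},$$
with $N$ as in (B.1) for the full sample. By Lemmas B.1 and B.3 and (C.2), $\widetilde H=I+o_P(1)$, and the last term has operator norm at most $11\sqrt p$ with probability tending to one. Elements of $\mathcal T$ have rank at most $2k$, so the projection of that term has norm at most $11\sqrt{2kp}$.

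Under the prior, $\|\theta\|_F\le(R+1)\sqrt{n_0}$ with probability tending to one. Hence, for some $\epsilon_p\to0$, the event
$$\Omega=\Big\{\|\widetilde H-I\|\le\epsilon_p,\ \ \|\widetilde N\|\le C\sqrt p,\ \ \|\xi\|_F\le(R+17)\sqrt{n_0},\ \ y_0^\top\Gamma_0^{-1}y_0\le2p\Big\}$$
has probability tending to one under the mixture. This event depends only on the data.

On $\Omega$, the initial value contributes $o(p)$ to the log-likelihood ratio of $A_\theta$ against $A_0$, by (C.2). The transitions contribute
$$\langle\widetilde N,\theta+e_\theta\rangle-\tfrac12\|(\theta+e_\theta)\widetilde H^{1/2}\|_F^2=\langle\xi,\theta\rangle-\tfrac12\|\theta\|_F^2+o(p),$$
where we used $|\langle\widetilde N,e_\theta\rangle|\le\sqrt k\,\|\widetilde N\|\,\|e_\theta\|_F$.

*Step 3 (The posterior).* Let $\mathsf G$ be the Gaussian distribution on $\mathcal T$ with mean $v\xi$ and covariance $vI$. On $\Omega$, the set $\mathcal B$ contains the ball of radius $2\sqrt{n_0}$ about this mean. Markov's inequality gives $\mathsf G(\mathcal B)\ge3/4$. By Step 2, the posterior is therefore at most $e^{o(p)}\mathsf G$.

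Let $\widetilde A$ be any estimator. If its loss at $A_\theta$ is at most $(k-\epsilon)p/T$, then Step 1 shows that, for large $p$,
$$\|\Psi(\widetilde A-A_0)-\theta\|_F^2\le\{1-\epsilon/(2k)\}\,n_0 .$$
Among balls of a given radius, the one centered at the mean has the largest $\mathsf G$-measure. On $\Omega$, the posterior probability of the last event is thus at most
$$e^{o(p)}\,\mathbb P\big[v\chi^2_{n_0}\le\{1-\epsilon/(2k)\}n_0\big]\le e^{o(p)-cn_0}\to0 .$$
This bound does not depend on $\widetilde A$. Averaging over the data proves the theorem. ∎

*Proof of Corollary 1.* For each fixed $\delta$, Theorem 1 holds uniformly on $\mathcal P(r,d)$. There are finitely many pairs $(r,d)$ with $r\le\bar r$. A diagonal choice of $\delta\to0$ and $\epsilon\to0$ therefore gives the upper bound for all of them. When $\Sigma=I$, (2.1) gives the Frobenius version.

For the lower bound, apply Theorem 2 with
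$$\Sigma=I,\qquad A_0=(p/T)^{1/4}\sum_{i=1}^re_ie_{i+r-d}^\top .$$
This matrix has rank $r$, common dimension $d$, and $\sigma_k([A_0\ \ A_0^\top])\ge(p/T)^{1/4}$. On the neighborhood in Theorem 2, $\|A\|\to0$ and $\|\Gamma-I\|\to0$ uniformly. The neighborhood is thus eventually contained in $\mathcal P(r,d)$, and on it the two losses agree up to a factor $1+o(1)$. ∎
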